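\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newcommand{\Xm}{{\bf X}}
\newcommand{\Ym}{{\bf Y}}
\newcommand{\Km}{{\bf K}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{Longer Blocks Can Worsen Genie-Aided Bounds on the Capacity of Large-Alphabet Deletion Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fertonani and Duman derived four genie-aided upper bounds on the capacity of the binary deletion channel and made two conjectures. The first is that each bound is monotone in its block parameter. The second is that the capacity loss due to exactly one deletion is monotone in the block length. We prove the second conjecture for every alphabet, including the binary one. We then show that the first fails for three of the four bounds when the alphabet size $q$ is large and the deletion probability is suitably close to one. For any fixed $r\ge2$ and large $q$, there is a deletion probability at which the two fixed-length bounds get worse in $r-1$ out of every $r$ steps, at all block lengths from $(\ln q)^2$ up to a small power of $q$. The cause is a periodic term in the block capacity, which we determine. As a by-product, the capacity is not convex in the deletion probability for large $q$. The binary case of the first conjecture remains open.
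\end{abstract}

\section{Introduction}

The $q$-ary deletion channel removes each input symbol independently with probability $d$ and delivers the survivors in order, without their positions. We write $p=1-d$ and $\Lambda=\ln q$, and we measure information in nats. If $\Xm$ is an input of length $L$ and $\Ym$ is the output, the capacity is~\cite{Do67}
\begin{equation}
C=\lim_{L\to\infty}\frac1L\max_{P(\Xm)}I(\Xm;\Ym).
\end{equation}
Its value is unknown; see~\cite{ChRi21} for a survey.

For $q=2$, Fertonani and Duman~\cite{FeDu10} obtained four upper bounds $C_1,\dots,C_4$ by letting a genie cut the transmission into blocks. Their finite channels were later used to study the limit $d\to1^-$~\cite{Da11} and were evaluated for longer blocks in~\cite{RuCo23,PiRi26}. Sharper numerical bounds now come from other methods~\cite{Pa26}, and the leading behavior as $d\to0^+$ was found in~\cite{KaMiSu10,KaMo13}. Bounds for larger alphabets appear in~\cite{DiGr06,RaDu15,TaNgBo26}.

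The expectation that a longer computation gives a better bound is formalized in~\cite{FeDu10} by two conjectures. Conjecture~1 says that none of the four bounds gets worse when its block parameter grows, on the grounds that the genie then reveals less entropy per symbol. Conjecture~2 says that the loss caused by exactly one deletion is nondecreasing in the block length. For $C_4$ and for Conjecture~2, the comparison of a length with its multiples is proved in~\cite{FeDu10}. We know of no later proof or disproof of either conjecture. Both were made for $q=2$, but their statements and their motivation apply to any alphabet.

This paper proves Conjecture~2 for every $q\ge2$. It then shows that, for all sufficiently large $q$ and suitable $d$ close to one, Conjecture~1 is false for $C_1$, $C_3$, and $C_4$. The failure is systematic. Given $r\ge2$, we can choose $p$ of order $1/\ln q$ so that $C_3$ and $C_4$ get worse at every step $L\to L+1$ with $r\nmid L$, throughout a range $(\ln q)^2\le L\le q^c$. In this regime it is essentially optimal to repeat each symbol exactly $r$ times, so a block whose length is not a multiple of $r$ must contain runs of the wrong length. Long runs have been used for lower bounds at high deletion probability since~\cite{DiGr06,MiDr06}. The new ingredient is a converse accurate enough to detect one such run in the entire block. We do not settle Conjecture~1 for $q=2$, nor its part on $C_2$ for any $q$.

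Section~\ref{s:bounds} recalls the four bounds, and Section~\ref{s:single} proves Conjecture~2. Section~\ref{s:large} evaluates the auxiliary channel of~\cite{FeDu10} over a large alphabet. Sections~\ref{s:c34} and~\ref{s:c1} apply the result to $C_3$ and $C_4$, and to $C_1$. Section~\ref{s:disc} discusses the counterexamples and derives the by-product on convexity, and Section~\ref{s:concl} concludes.

\section{The Auxiliary Channel and the Four Bounds\label{s:bounds}}

The auxiliary channel takes $L$ symbols and outputs those in a uniformly chosen set of $R$ positions. Let $f(L,R)$ be its capacity, and let
\begin{equation}
\alpha(L,R)=R\Lambda-f(L,R),
\end{equation}
so that $0\le\alpha(L,R)\le R\Lambda$. With $\Lambda$ in place of one bit, the bounds of~\cite{FeDu10} are
\begin{align}
C_1(D)&=p\Lambda-\frac{d}{D+1}\sum_{R\ge0}\binom{D+R}{R}d^{D+1}p^R\,\alpha(D+R,R),\label{e:C1}\\
C_2(R)&=p\Lambda-\frac{p}{R+1}\sum_{L\ge R}\binom LR p^{R+1}d^{L-R}\,\alpha(L,R),\label{e:C2}\\
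C_3(L)&=p\Lambda-\frac1L\sum_{R=0}^L\binom LR p^Rd^{L-R}\,\alpha(L,R),\label{e:C3}\\
C_4(L)&=\frac1L\max_{P(\Xm)}I(\Xm;\Ym),\label{e:C4}
\end{align}
where (\ref{e:C4}) refers to the deletion channel with $L$ input symbols. For $C_1$, the genie shows both terminals the position of every $(D+1)$-th deletion. For $C_2$, it shows that of every $(R+1)$-th survivor. For $C_3$, it tells both terminals the number of survivors in each block of $L$ symbols, while for $C_4$ it tells the receiver only. That number has entropy at most $\ln(L+1)$, so
\begin{equation}
C_4(L)-\frac{\ln(L+1)}L\le C\le C_4(L)\le C_3(L).\label{e:sandwich}
\end{equation}

\section{The Case of a Single Deletion\label{s:single}}

Let $\Xm$ have length $L+1\ge2$ and any distribution. Delete a uniformly chosen symbol of $\Xm$ to get $\Xm'$, and then a uniformly chosen symbol of $\Xm'$ to get $\Xm''$.

\textit{Lemma 1:} We have
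\begin{equation}
H(\Xm''|\Xm')\le H(\Xm'|\Xm),\label{e:lem1}
\end{equation}
and the inequality is strict unless $\Xm$ almost surely consists of a single run.

Fix $\Xm=x$, and let $U$ and $U'$ be the positions in $x$ of the two deletions. Each is uniform on $\{1,\dots,L+1\}$. Two single deletions give the same word exactly when they fall in the same run, so $H(\Xm'|\Xm=x)$ is the entropy of the run containing $U$. Given $U$, the word $\Xm''$ is determined by the run containing $U'$. Thus
\[
H(\Xm''|\Xm=x,U)\le H(\mathrm{run}(U')|U)\le H(\mathrm{run}(U'))=H(\Xm'|\Xm=x).
\]
If $x$ has at least two runs, then $\mathrm{run}(U')$ is not independent of $U$, and the second inequality is strict. Averaging over $x$ gives the lemma, because $H(\Xm''|\Xm,U)=H(\Xm''|\Xm')$.

\textit{Theorem 1 (Conjecture 2 of~\cite{FeDu10}):} For all $q\ge2$ and $L\ge1$,
\begin{equation}
\alpha(L+1,L)\ge\alpha(L,L-1),\label{e:thm1}
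\end{equation}
with strict inequality when $L\ge2$.

Let $J$ be the position in $\Xm'$ of the second deletion. It is independent of $\Xm'$, and so, as in the proof of Han's inequality, $H(\Xm')\le H(\Xm''|J)+\Lambda\le H(\Xm'')+\Lambda$. Taking $\Xm$ optimal and using (\ref{e:lem1}), we find
\[
f(L+1,L)=I(\Xm;\Xm')\le I(\Xm';\Xm'')+\Lambda\le f(L,L-1)+\Lambda,
\]
which is (\ref{e:thm1}). In case of equality, $\Xm$ is a single run by Lemma~1. Then $f(L+1,L)\le\Lambda$ and $f(L,L-1)=0$, which forces $L=1$. This completes the proof.

It follows that the comparisons of $C_2(L)$ with $C_2(L-1)$, of $C_3(L+1)$ with $C_3(L)$, and of $C_4(L+1)$ with $C_4(L)$ all agree with Conjecture~1 when $L\ge2$ and $d$ is below a threshold that depends on $L$ and $q$. Indeed, as $d\to0^+$, both $C_2(L-1)$ and $C_3(L)$ equal $p\Lambda-d\,\alpha(L,L-1)+O(d^2)$. Moreover, the maximizers in (\ref{e:C4}) tend to the uniform distribution, so $C_4(L+1)=p\Lambda-d\,H(\Xm'|\Xm)+o(d)$ with $\Xm$ uniform. In that case $\Xm'$ is uniform too, and Lemma~1 applies.

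\section{The Auxiliary Channel over a Large Alphabet\label{s:large}}

We begin with the heuristic behind the definitions. Let $\rho=R/L$ be small, and suppose that a symbol is repeated $k$ times. One copy survives with probability about $k\rho$, and the fact that the copies are alike then saves $\ln k$ nats of conditional output entropy. Two copies survive with probability about $\binom k2\rho^2$, which wastes $\Lambda$ nats. The net gain per position is about $\rho[\ln k-s(k-1)]$, where
\begin{equation}
s=\frac{\Lambda(R-1)}{2(L-1)}.\label{e:s}
\end{equation}
An integer $r\ge2$ is the unique best choice of $k$ when $s$ belongs to
\[
\mathcal S_r=\Big(\ln\frac{r+1}r,\ \ln\frac r{r-1}\Big)\subset\Big(\frac1{r+1},\frac1{r-1}\Big).
\]
For $s\in\mathcal S_r$, we define the cost of using $k$ copies instead of $r$ as
\[
\delta(k)=k\Big[\ln\frac rk+s(k-r)\Big],
\]
and we set $\delta_\pm=\delta(r\pm1)$ and $\delta_0=\min\{\delta_-,\delta_+\}$. The length of $\mathcal S_r$ is at most $1/(r^2-1)$, so
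\begin{equation}
0<\delta_-\le\frac1{r+1},\qquad 0<\delta_+\le\frac1{r-1}.\label{e:deltas}
\end{equation}
Finally, let $j\in\{0,\dots,r-1\}$ satisfy $j\equiv-L\pmod r$, and let
\begin{equation}
\Delta(L)=\min\{j\delta_-,\ (r-j)\delta_+\}.\label{e:Delta}
\end{equation}
For fixed $s$, this function has period $r$ and satisfies $\Delta(L)\le\min\{1,r\delta_0\}$.

\textit{Lemma 2:} We have $\delta(k)\ge(k-r)\delta_+$ for $k>r$ and $\delta(k)\ge(r-k)\delta_-$ for $1\le k<r$. Consequently, $\sum_a\delta(n_a)\ge\Delta(L)$ for all positive integers $n_a$ with sum $L$.

For $k>r$, the ratio $\delta(k)/(k-r)$ is the product of $k$ and $s-\ln(k/r)/(k-r)$, which are both positive and increasing in $k$. For $k<r$, the ratio
\[
\frac{\delta(k)}{r-k}=\int_0^1\frac{k\,dt}{k+t(r-k)}-sk
\]
is concave in $k$ and equals $\delta_-$ at $k=r-1$. We therefore only need to check $k=1$, for $r\ge3$. There, the ratio minus $\delta_-$ increases with $s$, and at the left end of $\mathcal S_r$ it is at least
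\[
\frac{\ln r}{r-1}-\ln\Big(1+\frac1r\Big)-\frac1{r+1}.
\]
This is positive for $r=3,4$ by direct evaluation, and for $r\ge5$ because $\ln r\ge2(r-1)/r$. For the last claim, let $u_-=\sum_a(r-n_a)_+$ and $u_+=\sum_a(n_a-r)_+$. Since $u_--u_+\equiv j\pmod r$, either $u_-\ge j$ or $u_+\ge r-j$, and the lemma follows.

We now fix the regime. Put
\[
m=\frac Lr,\qquad \varepsilon=\frac{r^5\ln L}{\Lambda},
\]
where $m$ need not be an integer. We call $(L,R)$ \emph{$r$-regular} if $2\le R\le L$, $s\in\mathcal S_r$, and $\delta_0\ge A\varepsilon$, where $A$ is a sufficiently large absolute constant. In the rest of this section, $(L,R)$ is $r$-regular, and all implied constants are absolute and independent of $A$. From (\ref{e:s}) and (\ref{e:deltas}),
\begin{equation}
r\rho=\frac Rm=\Theta\Big(\frac1\Lambda\Big),\qquad \varepsilon\le\frac1A,\qquad m\ge2R+2r,\qquad q\ge L^4.\label{e:regime}
\end{equation}
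We write $(z)_n=z(z-1)\cdots(z-n+1)$ and $\binom mn=(m)_n/n!$.

Let $\mu(k)=E(K-1)_+$, where $K$ is the number of survivors among $k$ given positions. Split $\{1,\dots,L\}$ into $\lfloor m\rfloor$ consecutive groups of size $r$, followed by singletons. Let $N^*$ be the number of groups, singletons included, that contain a survivor, and define
\begin{equation}
\bar\alpha(L,R)=\Lambda m\,\mu(r)+E\ln\binom m{N^*}.\label{e:abar}
\end{equation}
Lemma~7 will show that this quantity has no periodic part on the scale that matters here.

\textit{Theorem 2:} If $(L,R)$ is $r$-regular, then
\begin{equation}
\alpha(L,R)=\bar\alpha(L,R)+\rho\,[\Delta(L)+O(\varepsilon)].\label{e:thm2}
\end{equation}

The two directions are Lemmas~5 and~6. We use the following notation. For an input word $x$, let $n_a$ be the number of occurrences of the symbol $a$; sums over $a$ range over the symbols that occur. For an output word, let $K_a$ be the number of occurrences of $a$, let $\Km=(K_a)$, and let $N$ be the number of distinct symbols. Let $B_a$ be the number of runs of $a$ after the first one, and put
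\[
B=\sum_aB_a,\qquad G=\sum_a(K_a-r)_+.
\]
Note that $R-N=\sum_a(K_a-1)_+$.

The next lemma shows that an input pays in conditional entropy for interleaving the copies of different symbols. Its proof applies the chain rule in a random order, a device taken from~\cite{Ra97}.

\textit{Lemma 3:} For every fixed input word,
\begin{equation}
H(\Ym|\Km)\ge\frac1{2r\rho}\sum_{a:\,n_a=r}E[B_a].\label{e:lem3}
\end{equation}

Let $n_a=r$. Draw two independent uniform positions holding $a$ and, independently, a uniform set of $R-1$ positions not holding $a$. Let $\pi_a$ be the probability that the set has an element between the two positions.

Given $\Km$, the sets $S_a$ of surviving positions of the various symbols are independent and uniform. For any ordering $\prec$ of the symbols,
\[
H(\Ym|\Km)=\sum_aI\big(S_a;\Ym\,\big|\,\Km,(S_b)_{b\prec a}\big).
\]
When $K_a=1$, the output determines the number $Z_a$ of survivors with symbols $b\prec a$ that lie to the left of the surviving $a$. Under the conditioning, $Z_a$ is also a function of $S_a$. The mutual information is thus at least the conditional entropy of $Z_a$. Since $-\ln t\ge1-t$, this entropy is at least the probability that two conditionally independent copies of $Z_a$ differ. Now choose $\prec$ uniformly at random. A given separating survivor has a symbol $b\prec a$ with probability $1/2$. Also, $P(K_a=1)\ge r\rho-(r\rho)^2\ge r\rho/2$. Therefore
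\[
H(\Ym|\Km)\ge\frac{r\rho}4\sum_{a:\,n_a=r}\pi_a.
\]

On the other hand, $B_a$ is at most the number of pairs of surviving copies of $a$ that are separated by a survivor with another symbol. A given pair survives with probability at most $\rho^2$. The survivors with other symbols then form a uniform set whose random size is less than $R-1$. So $E[B_a]\le r^2\rho^2\pi_a/2$, and (\ref{e:lem3}) follows.

For the converse we compare every input with a single measure on the outputs, as is done for the deletion channel in~\cite{DiMiPf07,Ch19}. For a word $y$ of length $R$, let
\begin{equation}
Q(y)=q^{-N}\binom mN\binom LR^{-1}L^{-5(B+G)}\prod_a\binom r{\min\{K_a,r\}}.\label{e:Q}
\end{equation}

\textit{Lemma 4:} The words with $B=G=0$ have total $Q$-mass between $1-L^{-2}$ and $1$. The total mass of $Q$ is $1+O(L^{-2})$.

Comparing coefficients in $[1+((1+t)^r-1)]^m=(1+t)^L$ gives
\begin{equation}
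\sum_N\binom mN\sum_{\substack{k_1+\dots+k_N=R'\\ 1\le k_i\le r}}\ \prod_{i=1}^N\binom r{k_i}=\binom L{R'},\label{e:vander}
\end{equation}
and all terms are nonnegative for $R'\le R$. Label the symbols of $y$ in order of first appearance. The labels can be filled with distinct symbols in $(q)_N$ ways, and $1-L^{-2}\le(q)_N/q^N\le1$ by (\ref{e:regime}). The first claim is then (\ref{e:vander}) with $R'=R$.

For general $B$ and $G$, the truncated counts $\min\{K_a,r\}$ have sum $R-G$, and they leave at most $L^G$ possibilities for the counts. Given the counts, the sequence of labels is determined by the start, the length, and the label of each of the $B$ repeated runs, for which there are at most $L^{3B}$ choices. Since $\binom L{R-G}\le\binom LR$, the words with given $B$ and $G$ have mass at most $L^{-2B-4G}$. Summing over $B$ and $G$ proves the second claim.

\textit{Lemma 5:} We have $\alpha(L,R)\ge\bar\alpha(L,R)+\rho[\Delta(L)-O(\varepsilon)]$.

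Let $W_x$ be the output distribution for the input $x$, and write $\KL(W_x\|Q)=\sum_yW_x(y)\ln[W_x(y)/Q(y)]$. By the nonnegativity of relative entropy and Lemma~4,
\begin{equation}
f(L,R)\le\max_x\KL(W_x\|Q)+O(L^{-2}),\label{e:dual}
\end{equation}
and $L^{-2}\le\rho^2=O(\rho\varepsilon)$. The vector $\Km$ has probability $\prod_a\binom{n_a}{K_a}/\binom LR$, so
\begin{equation}
\KL(W_x\|Q)=\Lambda E[N]-E\ln\binom mN-H(\Ym|\Km)+\sum_aE[T_a],\label{e:KL}
\end{equation}
where
\[
T_a=\ln\binom{n_a}{K_a}-\ln\binom r{\min\{K_a,r\}}+5\,[B_a+(K_a-r)_+]\ln L.
\]

If $n_a=r$, then $T_a=5B_a\ln L$. Since $10r\rho\ln L\le1$, Lemma~3 shows that these terms contribute at most $H(\Ym|\Km)$ in total. If $n_a\ne r$, then $T_a=K_a\ln(n_a/r)$ when $K_a\le1$, and both sides are $O((K_a-1)\ln L)$ otherwise. Hence
\[
E[T_a]=\rho n_a\ln\frac{n_a}r+O(\mu(n_a)\ln L).
\]

The distribution of $N$ depends only on the numbers $n_a$. To compare $N$ with $N^*$, we may thus assume that each symbol with $n_a=r$ fills one of the groups that define $N^*$. At most $\sum_{a:\,n_a\neq r}n_a/r$ groups of size $r$ are left over. The increments of $n\mapsto\ln\binom mn$ on $\{0,\dots,R\}$ lie between $0$ and $\ln L$, so
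\[
\Big|E\ln\binom mN-E\ln\binom m{N^*}\Big|\le\ln L\sum_{a:\,n_a\ne r}\Big[\mu(n_a)+\frac{n_a}r\mu(r)\Big].
\]
We also have $E[N]=R-\sum_a\mu(n_a)$. Substitution in (\ref{e:KL}) gives
\begin{equation}
\KL(W_x\|Q)\le R\Lambda-\bar\alpha(L,R)-\sum_{a:\,n_a\ne r}\xi(n_a),\label{e:KL2}
\end{equation}
where
\[
\xi(k)=\rho k\ln\frac rk+\Lambda\Big[\mu(k)-\frac kr\mu(r)\Big]+O\Big(\Big[\mu(k)+\frac kr\mu(r)\Big]\ln L\Big).
\]
If every symbol of $x$ forms a single run, then $B=0$ and $H(\Ym|\Km)=0$. In that case (\ref{e:KL2}) is an equality, with error terms of the same form.

It remains to estimate $\xi$. From $\binom K2-\binom K3\le(K-1)_+\le\binom K2$, we obtain
\begin{equation}
\rho sk(k-1)\Big(1-\frac{k\rho}3\Big)\le\Lambda\mu(k)\le\rho sk(k-1).\label{e:mu}
\end{equation}
Together with (\ref{e:regime}), this yields
\begin{equation}
\xi(k)=\rho\,[\delta(k)+O(\varepsilon/r)]\qquad\text{for }k\le100r.\label{e:xi}
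\end{equation}
For $k>100r$, we use $(r-1)s\le1$ and the smallness of $(\ln L)/\Lambda$ to write
\[
\frac{\xi(k)}{\rho k}\ge\frac{\Lambda\mu(k)}{2\rho k}-\ln\frac kr-2.
\]
If $k\rho\le1$, the first term on the right is at least $k/(9r)$ by (\ref{e:mu}), and the right side exceeds one. If $k\rho>1$, note that $\mu(k)/k=\rho-P(K\ge1)/k$ is nondecreasing, because $P(K\ge1)$ is concave in $k$. The first term is then at least $\lfloor1/\rho\rfloor/(9r)=\Theta(\Lambda)$, which exceeds $\ln L+3$. In both cases $\xi(k)\ge\rho\ge\rho\Delta(L)$.

By Lemma~2 and regularity, $\delta(k)\ge\delta_0\ge A\varepsilon$ for $k\ne r$, so every term of the sum in (\ref{e:KL2}) is positive. If some $n_a$ exceeds $100r$, the sum is at least $\rho\Delta(L)$. Otherwise, (\ref{e:xi}), Lemma~2, and $\Delta(L)\le r\delta_0$ show that it is at least
\[
\rho\Big(1-\frac{O(\varepsilon)}{r\delta_0}\Big)\sum_a\delta(n_a)\ge\rho\,[\Delta(L)-O(\varepsilon)].
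\]
The lemma now follows from (\ref{e:dual}).

Two inputs match this converse. The \emph{short input} has $\lceil m\rceil$ runs, $j$ of which have length $r-1$. The \emph{long input} has $\lceil m\rceil-1$ runs, $r-j$ of which have length $r+1$. In both, all other runs have length $r$, the runs are placed in uniformly random order, and they carry distinct, uniformly chosen symbols. Neither input depends on $R$.

\textit{Lemma 6:} The short and the long input achieve
\[
I(\Xm;\Ym)\ge R\Lambda-\bar\alpha(L,R)-\rho\,[\gamma+O(\varepsilon)],
\]
with $\gamma=j\delta_-$ and $\gamma=(r-j)\delta_+$, respectively.

Let $P$ be the output distribution, so that $I(\Xm;\Ym)=E[\KL(W_{\Xm}\|Q)]-\KL(P\|Q)$. At most $r$ runs have an exceptional length. By (\ref{e:xi}) and the equality case of (\ref{e:KL2}), the first term has the stated value. We must show that $\KL(P\|Q)\le O(\rho\varepsilon)$.

Let $m'$ be the number of input runs. The output always has $B=0$. If such a word $y$ has run lengths $k_1,\dots,k_N$, then
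\[
P(y)=\frac1{(q)_N}\binom{m'}N\binom LR^{-1}E\prod_{i=1}^N\binom{r_i}{k_i},
\]
where $r_1,\dots,r_N$ are the lengths of $N$ input runs sampled without replacement. Since $|m'-m|\le1$, we have $\binom{m'}N/\binom mN=1+O(1/\Lambda)$. The ratio $\binom{r_i}{k_i}/\binom r{\min\{k_i,r\}}$ is at most one for an ordinary run, and at most $r+1$ for an exceptional one. Any $t$ given runs are all sampled with probability at most $(R/m')^t$. The expected product of the ratios is thus at most $(1+rR/m')^r$. When $G=0$, it is also at least the probability that no exceptional run is sampled, and hence at least $1-rR/m'$.

So there is a $\theta=O(r^2/\Lambda)$ such that $|P(y)/Q(y)-1|\le\theta$ when $B=G=0$, while $P(y)/Q(y)\le(1+\theta)L^{5G}$ for every output. On the words with $B=G=0$, we use Lemma~4 and the inequality $P\ln(P/Q)\le P-Q+(P-Q)^2/Q$. On the others, we use $E[G]\le r\rho^{r+1}\le r\rho^2$. The result is
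\[
\KL(P\|Q)\le L^{-2}+\theta^2+O(r\rho^2\ln L)=O(\rho\varepsilon).
\]
This proves the lemma, and with it Theorem~2.

\textit{Lemma 7:} With $r$ held fixed in (\ref{e:abar}),
\begin{align}
\bar\alpha(L,R)&=R\Big[(r-1)s+\ln\frac Lr+O(\varepsilon)\Big]-\ln R!,\label{e:a0}\\
\bar\alpha(L+1,R)-\bar\alpha(L,R)&=\rho\,[1-(r-1)s+O(\varepsilon)],\label{e:aL}\\
\bar\alpha(L,R)-\bar\alpha(L,R-1)&=2(r-1)s+\ln\frac L{rR}+O(\varepsilon).\label{e:aR}
\end{align}

We treat the two terms of (\ref{e:abar}) in turn. By inclusion and exclusion,
\[
\Lambda m\,\mu(r)=\sum_{i=2}^r(-1)^it_i,\qquad t_i=\frac\Lambda r\binom ri\frac{(R)_i}{(L-1)_{i-1}}\le\frac{\Lambda R\,(r\rho)^{i-1}}{i!}.
\]
Here $t_2=(r-1)sR$ and $\sum_{i\ge3}it_i=O(R/\Lambda)$. Replacing $L$ by $L+1$ lowers $t_i$ by $(i-1)t_i/L$, and replacing $R$ by $R-1$ lowers it by $it_i/R$. This accounts for the terms containing $s$ in all three formulas.

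For the second term, we have $E[R-N^*]\le m\mu(r)=O(R/\Lambda)$. Hence $E\ln\binom m{N^*}=\ln\binom mR+O(R\varepsilon)$, and $\ln\binom mR=R\ln m-\ln R!+O(R/\Lambda)$. This gives (\ref{e:a0}).

To pass from $L$ to $L+1$, move a uniformly chosen survivor to position $L+1$ with probability $R/(L+1)$. With the new position counted as a singleton, $N^*$ changes only if the moved survivor shared its group with another survivor, which has probability at most $r\rho^2$. If $r$ divides $L+1$, we must also merge the last $r$ singletons, which changes $N^*$ by at most $r^2\rho^2$ on average. These changes contribute $O(r^2\rho^2\ln L)=O(\rho\varepsilon)$. For fixed $N^*$, replacing $m$ by $m+1/r$ raises $\ln\binom m{N^*}$ by $(N^*/L)(1+O(1/\Lambda))$. This gives (\ref{e:aL}).

Finally, let $N'$ be the number of groups hit by $R-1$ survivors. One more survivor hits a new group except with probability $O(r\rho)$, so the second term of (\ref{e:abar}) increases by
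\[
E\ln\frac{m-N'}{N'+1}+O(\varepsilon).
\]
By convexity, $0\le\ln[R/(N'+1)]\le(R-1-N')\ln R/(R-1)$, and the mean of the right side is $O(\varepsilon)$. The increase is therefore $\ln(m/R)+O(\varepsilon)$, which gives (\ref{e:aR}) and ends the proof.

Suppose that $(L,R)$ and $(L+1,R)$ are both $r$-regular. Their values of $s$ differ by $s/L$, which changes $\Delta$ by $O(r/L)=O(\varepsilon)$. Theorem~2 and (\ref{e:aL}) then give
\begin{equation}
\alpha(L+1,R)-\alpha(L,R)=\rho\,[1-(r-1)s+\Delta(L+1)-\Delta(L)+O(\varepsilon)],\label{e:step}
\end{equation}
where both values of $\Delta$ are computed with the same $s$.

\section{The Third and the Fourth Upper Bound\label{s:c34}}

\textit{Theorem 3:} For every integer $r\ge2$, there are positive constants $s_0$, $c$, $\kappa$, and $q_0$ with the following property. If $q\ge q_0$, $p=2s_0/\ln q$, and $(\ln q)^2\le L\le q^c$, then, for $i=3$ and $i=4$,
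\begin{align*}
C_i(L+1)-C_i(L)&\ge\kappa p/L&&\text{if }r\nmid L,\\
C_i(L+1)-C_i(L)&\le-\kappa p/L&&\text{if }r\mid L.
\end{align*}

In this proof, implied constants may depend on $r$, and $o(\cdot)$ refers to $q\to\infty$, uniformly in $L$. The cost $\delta_-$ vanishes at the right end of $\mathcal S_r$, whereas $\delta_+$ does not. We can thus choose a compact interval $\mathcal I\subset\mathcal S_r$ on which $(r-1)\delta_-<\delta_+$, and an interior point $s_0$ of $\mathcal I$. On $\mathcal I$ we have $\Delta(L)=j\delta_-$, so
\begin{equation}
\Delta(L)-\Delta(L+1)=\begin{cases}\delta_-&\text{if }r\nmid L,\\ -(r-1)\delta_-&\text{if }r\mid L.\end{cases}\label{e:saw}
\end{equation}

Let $R$ be binomial with parameters $L+1$ and $p$. Given $R$, the last of the $L+1$ symbols survives with probability $R/(L+1)$. From (\ref{e:C3}) we get the identity
\begin{equation}
C_3(L+1)-C_3(L)=\frac{E[\Gamma(R)]}{L+1},\label{e:Gamma}
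\end{equation}
where
\[
\Gamma(R)=\frac{L+1-R}L\,\alpha(L,R)+\frac RL\,\alpha(L,R-1)-\alpha(L+1,R)
\]
and terms with a zero coefficient are omitted.

Call $R$ typical if (\ref{e:s}) lies in $\mathcal I$ for each of the pairs $(L,R)$, $(L,R-1)$, and $(L+1,R)$. We have $pL\ge2s_0\sqrt L$, so the Chernoff bound shows that $R$ is atypical with probability $e^{-\Omega(\sqrt L)}$. Since $|\Gamma(R)|=O(L\Lambda)$, the atypical values contribute $o(p)$ to the expectation.

For typical $R$ we have $\varepsilon=O(c)$, so the three pairs are $r$-regular if $c$ is small. Write
\[
\Gamma(R)=\frac{\alpha(L,R)}L-\rho\,[\alpha(L,R)-\alpha(L,R-1)]-[\alpha(L+1,R)-\alpha(L,R)].
\]
By Theorem~2, replacing $\alpha$ by $\bar\alpha$ in the first two terms costs $O(\rho^2)$. We then substitute (\ref{e:a0}), (\ref{e:aR}), and (\ref{e:step}). The terms containing $s$ and $\ln(L/r)$ cancel, and we are left with
\begin{equation}
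\Gamma(R)=\rho\Big[\Delta(L)-\Delta(L+1)+\ln R-1-\frac{\ln R!}R+O(\varepsilon)\Big].\label{e:Gamma2}
\end{equation}
By Stirling's formula, $\ln R-1-(\ln R!)/R=O((\ln R)/R)=o(1)$. Also, $\rho=\Theta(p)$, and $\delta_-$ is bounded away from zero on $\mathcal I$. For small $c$ and large $q$, the claim for $C_3$ follows from (\ref{e:saw}), (\ref{e:Gamma}), and (\ref{e:Gamma2}).

The mutual information in (\ref{e:C4}) is the binomial average of the mutual informations of the auxiliary channels, for one common input. By Lemmas~5 and~6, the short input is within $O(\rho\varepsilon)$ of $f(L,R)$ simultaneously for all $R$ with $s\in\mathcal I$. The other values of $R$ again contribute $o(p)$. Thus
\begin{equation}
0\le L\,[C_3(L)-C_4(L)]\le O(p\varepsilon)+o(p),\label{e:34}
\end{equation}
and the same holds for $L+1$. After reducing $c$ if necessary, we obtain the claim for $C_4$, and the proof is complete.

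\section{The First Upper Bound\label{s:c1}}

The bound $C_1$ is harder to disturb, because its block length $D+R$ is random and the periodic term tends to average out. We avoid this by making the period much larger than the fluctuations of $R$. The best period then varies with $R$, so we choose $D$ in such a way that all the relevant periods are in phase.

\textit{Theorem 4:} For every integer $k\ge1$ and all sufficiently large $q$, there are $d\in(0,1)$ and $D_0$ such that
\[
C_1(D_0)<C_1(D_0+1)<\dots<C_1(D_0+k).
\]

All asymptotic notation in the proof refers to $q\to\infty$. Let
\[
u=\lfloor(\ln\Lambda)^{9/10}\rfloor,\qquad\lambda_0=\lfloor u^{3/2}\rfloor,\qquad D^*=\Lambda\lambda_0u/2.
\]
We choose an integer $D_0$ between $D^*$ and $(1+\Lambda^{-1/4})D^*$ such that
\begin{gather}
D_0\equiv-\lambda_0-\lfloor u^{4/5}\rfloor\pmod{(3u)!},\label{e:phase}\\
\Big|D_0-\frac{\Lambda(R-1)}{2\ln(1+1/i)}\Big|\ge\sqrt\Lambda\qquad\text{for all }1\le R\le2\lambda_0,\ 1\le i\le3u.\label{e:generic}
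\end{gather}
Since $(3u)!=\Lambda^{o(1)}$, condition (\ref{e:phase}) leaves $\Lambda^{3/4+o(1)}$ candidates. Condition (\ref{e:generic}) excludes at most $\Lambda^{1/2+o(1)}$ of them, so the choice is possible. We define $d$ by $(D_0+1)p/d=\lambda_0$.

Fix $D$ with $D_0\le D<D_0+k$. Let $E_D$ denote expectation under the distribution $P_D(R)=\binom{D+R}Rd^{D+1}p^R$. Its mean is $\lambda=(D+1)p/d=\lambda_0+o(1)$, and its variance is $\lambda/d$. Put $L=D+R$. From (\ref{e:C1}) and the relation $(D+1)P_{D+1}(R)=d(L+1)P_D(R)$, we find
\begin{equation}
\frac{(D+1)(D+2)}d\,[C_1(D+1)-C_1(D)]=\Sigma_1-\Sigma_2,\label{e:split}
\end{equation}
where, with $w(R)=1-d(R-\lambda)$,
\[
\Sigma_1=E_D[w(R)\,\alpha(L,R)],\qquad \Sigma_2=(D+1)\,E_{D+1}[\alpha(L+1,R)-\alpha(L,R)].
\]
We shall show that $\Sigma_1\sim\lambda/u$ and $\Sigma_2\sim\lambda/(2u)$.

Under both distributions, the Chernoff bound gives $P(|R-\lambda|\ge t)\le e^{-\Omega(t)}$ for $t\ge\lambda/2$. Since $\lambda/\ln\Lambda\to\infty$ and $\alpha(L,R)\le R\Lambda$, these values of $R$ contribute $o(1)$, and we may assume $|R-\lambda|\le\lambda/2$. Then $s=(1+o(1))R/(\lambda u)$. By (\ref{e:generic}), the values of $s$ for $(L,R)$ and $(L+1,R)$ lie in the same interval $\mathcal S_r$, at distance at least $\Lambda^{-1/2-o(1)}$ from its ends. Here $r$ depends on $R$ and satisfies $u/2\le r\le3u$. As $\varepsilon=\Lambda^{-1+o(1)}$, both pairs are $r$-regular.

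Consider $\Sigma_1$. Since $rs=1+O(1/u)$, we have $rs-\ln(rs)=1+O(u^{-2})$. Theorem~2 and (\ref{e:a0}) then give
\[
\alpha(L,R)=R\,[1+\ln(sL)-s]-\ln R!+O(u^{-1/2}).
\]
Using (\ref{e:s}) and Stirling's formula, we rewrite this as
\[
\alpha(L,R)=R\Big(2+\ln\frac\Lambda2\Big)-\frac{\Lambda R(R-1)}{2D}+b+O\Big(u^{-1/2}+\frac{|R-\lambda|}\lambda\Big),
\]
where $b=O(\ln\lambda)$ does not depend on $R$. The factorial moments of $P_D$ yield
\[
E_D[w]=1,\qquad E_D[Rw]=0,\qquad E_D[R(R-1)w]=-(D+1)(D+2)(p/d)^2.
\]
Also, $E_D[w^2]=O(\lambda)$, so the error term contributes $O(u^{1/4})$. Since $\lambda/u\sim u^{1/2}$, we conclude that
\begin{equation}
\Sigma_1=(1+o(1))\frac{\Lambda\lambda^2}{2D}+O(u^{1/4})=(1+o(1))\frac\lambda u.\label{e:S1}
\end{equation}

Consider now $\Sigma_2$. By (\ref{e:deltas}) and (\ref{e:Delta}), the bracket in (\ref{e:step}) is always $O(1/u)$. Call $R$ good if
\[
|R-\lambda|\le u^{0.78}\qquad\text{and}\qquad\delta_+\ge5u^{-6/5}.
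\]
The first condition holds with probability $1-o(1)$, by Chebyshev's inequality. Within that range, $s$ moves by $\Theta(u^{-5/2})$ for each unit of $R$, and each interval $\mathcal S_r$ has length $\Theta(u^{-2})$. So $O(u^{0.28})$ intervals occur. The second condition fails only when $s$ is within $O(u^{-11/5})$ of the left end of its interval, that is, for $O(u^{0.3})$ values of $R$ per interval. Each value has probability $O(\lambda^{-1/2})=O(u^{-0.75})$. Hence $R$ is good with probability $1-o(1)$.

For good $R$, we have $r\sim u$, and $r$ divides $(3u)!$. By (\ref{e:phase}), the residue $j\equiv-L\pmod r$ satisfies $1\le j\le2u^{4/5}$. Therefore $j\delta_-\le(r-j)\delta_+$, and $\Delta(L+1)-\Delta(L)=-\delta_-$. The bracket in (\ref{e:step}) becomes
\[
1-(r-1)s-\delta_-+O(\varepsilon)=1-(r-1)\ln\frac r{r-1}+O(\varepsilon)=\frac{1+o(1)}{2u}.
\]
Since $(D+1)\rho\sim R$, it follows that $\Sigma_2=(1+o(1))\lambda/(2u)$. Together with (\ref{e:S1}), this makes (\ref{e:split}) positive for large $q$, and the theorem is established.

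\section{Discussion and a By-Product\label{s:disc}}

Formula (\ref{e:Gamma2}) separates the effect behind Conjecture~1 from the effect that defeats it. The term
\[
\ln R-1-\frac{\ln R!}R\approx-\frac{\ln(2\pi R)}{2R}
\]
reflects the decreasing entropy per symbol of the side information, and it has the sign expected in~\cite{FeDu10}. It vanishes as the block grows, whereas the periodic term does not.

The violation in Theorem~3 is nearly as large as it can be. Treating the last symbol as a separate block gives $(L+1)C_4(L+1)\le LC_4(L)+p\Lambda$. Moreover, $C_4(L)\ge C\ge p\Lambda-h(d)$~\cite{DiGr06}, where $h$ is the binary entropy function. So, for all $q$, $d$, and $L$,
\[
C_4(L+1)-C_4(L)\le\frac{h(d)}{L+1}.
\]
For fixed $r$, the increase in Theorem~3 is within a factor $O(\ln\ln q)$ of this limit.

The preference for an integer number of repetitions is also visible in the capacity itself. On the basis of the numerical results of~\cite{FeDu10}, Dalai~\cite{Da11} conjectured that the binary capacity is convex in $d$. Convexity is asserted for general memoryless synchronization channels in the preprint~\cite{Du11}. The following corollary contradicts that assertion, but leaves the binary conjecture open.

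\textit{Corollary 1:} For all sufficiently large $q$, the capacity $C$ is not a convex function of $d$.

Fix $s_0\in\mathcal S_3$, and let $p=2s_0/\Lambda$ and $L=3\lceil\Lambda^2\rceil$. The number of survivors is $pL(1+O(\Lambda^{-1/4}))$ except with probability $e^{-\Omega(\sqrt\Lambda)}$. For these values of $R$, the pair $(L,R)$ is $3$-regular, $j=0$, and the short input is optimal up to $O(\rho\varepsilon)$. By Theorem~2, (\ref{e:a0}), and (\ref{e:sandwich}),
\[
C=p\,[\Lambda-1-2s_0+\ln(3p)]+o(p).
\]
Up to a term linear in $s_0$, the product $\Lambda C/2$ thus equals $s_0\ln s_0-2s_0^2+o(1)$. The function $s\ln s-2s^2$ is strictly concave for $s>1/4$, and so on all of $\mathcal S_3$. Evaluating at any three fixed points of $\mathcal S_3$ proves the corollary.

Our counterexamples have three limitations. They need a large alphabet, and we have not computed the smallest $q$ for which the proofs work. They concern a bounded range of block parameters for each $q$, so they do not exclude eventual monotonicity. They also say nothing about $C_2$, whose block length fluctuates by much more than one period.

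\section{Conclusions\label{s:concl}}

We have proved Conjecture~2 of Fertonani and Duman for every alphabet. We have also shown that the parts of their Conjecture~1 on $C_1$, $C_3$, and $C_4$ fail for all sufficiently large alphabets, at suitable deletion probabilities close to one. The reason is a term in the capacity of the auxiliary channel that is periodic in the block length. The binary case of Conjecture~1 is still open. Any proof of these three parts of it must depend on the size of the alphabet, and cannot rest only on the entropy of what the genie reveals.

\end{document}
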